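# The Optimal Pacing of a Flash Crowd in a File Sharing Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a file can reach $N$ peers in the queueing model of Simatos, Robert and Guillemin when the times at which the peers wake up can be chosen. In this model, a peer joins one server and waits there, downloads are exponential with mean 1, and a served peer becomes a server for good. If servers are selected uniformly at random, the smallest possible completion time is, in probability, $(c_*+o(1))\log N$, where
$$c_*=e^{2\pi/(3\sqrt3)}\approx 3.351 .$$
The lower bound holds even for a controller who observes all the queues. It is attained by i.i.d. wake-up times whose law depends only on $N$. All optimal rules produce the same explicit growth curve on the logarithmic scale. If each peer instead joins the shorter of two sampled queues, the optimal constant is $2$, as it is when each peer joins the shortest of all queues.

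## 1. Introduction

This paper concerns the flash crowd model of Simatos, Robert and Guillemin [12]. One server holds a file wanted by $N$ sleeping peers. A peer who wakes up queues at one of the current servers, downloads the file in an exponential time with mean 1, and then acts as a server itself.

In [12] the wake-up times are exponential, so a positive fraction of the crowd commits to the first server before any other exists. Waiting would help these peers. However, servers are created only by downloads, so the peers cannot all wait. We ask: *when should the peers wake up so that all of them have the file as early as possible?*

The main case is the Random policy of [12], under which a peer selects its server uniformly. We prove that the optimal completion time is asymptotic to $c_*\log N$, with
$$c_*=\exp\left(\int_0^1\frac{dx}{1-x+x^2}\right)=e^{2\pi/(3\sqrt3)}.$$
Peers who draw their wake-up times independently can achieve this value, and a fully informed controller of the wake-up times cannot improve it. An optimal rule starts fast and gradually lowers its exponential growth rate to zero. The best constant growth rate gives $4\log N$. With two or more choices per peer, or with the shortest queue policy, the optimum is $2\log N$.

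Earlier work on this model takes the arrivals as given. The initial congested phase is studied in [12] through an urn approximation, which Robert and Simatos [11] analyze further. Yang and de Veciana [14] describe the growth of service capacity by branching processes. Mundinger, Weber and Weiss [10] find the minimal completion time when transfers are deterministic and a scheduler assigns both times and servers. They also study a randomized strategy with repeated attempts. Liu *et al.* [7] point out the importance of timing for flash crowds in live streaming.

Sharp constants are classical in rumor spreading: $\log_2N+\log N$ in Frieze and Grimmett [4], and $2\log N$, after rescaling time, in Janson [5]. Daum, Kuhn and Maus [3] consider nodes that answer one request per round. In these models a wasted contact is followed by a new one, whereas here each peer makes a single irrevocable request. To our knowledge, the resulting optimization problem has not been studied. We treat the queueing system itself, without approximation.

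Section 2 describes the model. Section 3 establishes two constraints that every wake-up rule obeys. They define a deterministic problem, solved in Section 4, which gives the lower bound (Theorem 1). Section 5 computes the completion time for a family of i.i.d. rules (Theorem 2) and shows that the bound is attained. Section 6 treats other routing policies (Theorem 3), and Section 7 concludes.

## 2. Model description

### 2.1 Problem formulation

Let $n(t)$ be the number of servers at time $t$, labeled in order of creation. Let $A(t)$ be the number of peers who have woken up, and $Q_i(t)$ the number of peers at server $i$, including the one in service. Initially there is one empty server. Server $i$ has an independent Poisson clock $\mathcal N_i$ of rate 1. When the clock rings and the queue is not empty, the first peer in line becomes a new empty server. Servers never leave and peers never change queues. The *completion time* $C_N$ is the first time at which $n=N+1$.

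We consider three routing policies.

- *Random*: the peer joins a uniformly chosen server.
- *$d$-Choice*, for fixed $d\ge2$: the peer samples $d$ servers uniformly with replacement and joins a least loaded one among them [9, 13].
- *Min*: the peer joins a least loaded server.

The policy is Random in Sections 3 to 5.

**Definition 1.** A *wake-up rule* chooses the $N$ wake-up times as finite stopping times, using the history of the system and independent randomness. The server of a peer is drawn after the decision to wake it. Events occur one at a time, possibly in arbitrarily quick succession. The rule is *independent* if the wake-up times of the peers are i.i.d. and independent of the clocks and of the routing randomness.

Rules may depend on $N$. We write $L=\log N$, and "w.h.p." means with probability tending to 1 as $N\to\infty$. The letter $K$ denotes constants that do not depend on $N$.

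**Exponential wake-up times.** Tuning the rate $\rho=\rho_N$ of the exponential law in [12] is not enough. If $\rho\le\sqrt{L/N}$, then w.h.p. the last peer wakes up after time $\sqrt{NL}/2$. Otherwise, let $E$ be the duration of the first download. Then w.h.p. at least $E\sqrt{NL}/2$ peers wake up during this download, and all of them join the initial server. Hence $C_N/\sqrt N\to\infty$ in probability, for any $\rho_N$ and any routing policy.

### 2.2 Dynamics under random routing

Let $s_j=\#\{i\le n:Q_i\ge j\}$ for $j\ge0$. Then $s_0=n$ and $\sum_js_j=1+A$. The jumps of $s=(s_j)$ caused by a download, summed over the busy servers, add up to $\mathsf Ds$. The jumps caused by a wake-up, summed over the $n$ destinations, add up to $\mathsf Ws$. Here
$$(\mathsf Ds)_0=s_1,\quad(\mathsf Ds)_j=s_{j+1}-s_j,\qquad(\mathsf Ws)_0=0,\quad(\mathsf Ws)_j=s_{j-1}-s_j\qquad(j\ge1).$$
If $t_1<t_2<\cdots$ are the wake-up times, the *cumulative load per server* is
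$$\Lambda(t)=\sum_{t_k\le t}\frac1{n(t_k)} .$$

The following heuristic is not used in the proofs. If each server receives peers at a constant rate $\lambda$, the mean of $s$ obeys $s'=(\mathsf D+\lambda\mathsf W)s$. This equation has the solution $s_j=e^{xt}x^j$ with $x=\lambda/(1+\lambda)$. Fast growth thus requires a heavy load. On the other hand, among many heavily loaded servers, some take very long to empty. The next section quantifies both effects.

## 3. Two Constraints

Throughout the paper, for $x\in[0,1]$ we set
$$y=1-x,\qquad\sigma=1-xy=y+x^2=x+y^2 .$$
For $0<g<1$, let $\tau_g=\inf\{t:n(t)\ge N^g\}$. The results of this section hold for any sequence of wake-up rules.

### 3.1 The cost of growth

In linear growth models, a periodic input can outperform its time average; see Clairambault *et al.* [2]. To exclude such a gain here, we construct a quadratic Lyapunov function common to $\mathsf D$ and $\mathsf W$. This is a standard device for switched systems [6].

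**Lemma 1.** *For $0<x<1$, there is an inner product on $\ell^2$, whose norm is equivalent to the usual one, such that for all $s$,*
$$\langle s,\mathsf Ds\rangle_x\le x^2\|s\|_x^2,\qquad\langle s,\mathsf Ws\rangle_x\le y^2\|s\|_x^2 .$$

*Proof.* Define
$$u_k=\sum_{j\ge k}y^{j-k}s_j,\qquad w_k=u_{k+1}-xu_k,\qquad\|s\|_x^2=\sigma u_0^2+\sum_{k\ge0}w_k^2 .$$
If $S$ is the left shift, then $(u_0,w_0,w_1,\dots)=(\mathrm{Id}-xS^*)(\mathrm{Id}-yS)^{-1}s$. This is an isomorphism of $\ell^2$, so the norms are equivalent. Note that $s_0=u_0-yu_1=\sigma u_0-yw_0$.

Replacing $s$ by $s+\mathsf Ds$ changes $u_k$ into $u_{k+1}+s_0\mathbf 1_{k=0}$. Therefore
$$u_0\mapsto(1+x^2)u_0+xw_0,\qquad w_0\mapsto w_1-x\sigma u_0+xyw_0,\qquad w_k\mapsto w_{k+1}\quad(k\ge1).$$
Replacing $s$ by $s+\mathsf Ws$ changes $u_0$ into $yu_0+s_0$, and $u_k$ into $u_{k-1}$ for $k\ge1$. Therefore
$$u_0\mapsto(1+y^2)u_0-yw_0,\qquad w_0\mapsto y\sigma u_0+xyw_0,\qquad w_k\mapsto w_{k-1}\quad(k\ge1).$$
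In both inner products the terms in $u_0w_0$ cancel. We obtain
$$\langle s,\mathsf Ds\rangle_x=x^2\sigma u_0^2-\Delta,\qquad\langle s,\mathsf Ws\rangle_x=y^2\sigma u_0^2-\Delta,$$
where
$$\Delta=\sum_kw_k^2-\sum_kw_kw_{k+1}-xyw_0^2=\tfrac12\sum_k(w_{k+1}-w_k)^2+\left(\tfrac12-xy\right)w_0^2\ge0 .\qquad\square$$

**Proposition 1.** *Fix $c,\varepsilon>0$, $0<x<1$ and $0<g<g'<1$. The probability that $C_N\le cL$ and*
$$(g'-g-\varepsilon)L>(x^2+\varepsilon)(\tau_{g'}-\tau_g)+(y^2+\varepsilon)\big(\Lambda(\tau_{g'})-\Lambda(\tau_g)\big)$$
*tends to 0.*

*Proof.* Let $H=\|s\|_x^2$. The jumps of $s$ have bounded norm, and $H\ge n^2/K$. By Lemma 1, the drift of $H$ due to downloads is at most
$$2\langle s,\mathsf Ds\rangle_x+Kn\le(2x^2+K/n)H .$$
Similarly, the conditional mean jump of $H$ at a wake-up is at most $(2y^2+K/n)H/n$, while $\Lambda$ jumps by $1/n$. After $\tau_g$ we have $K/n\le2\varepsilon$ for large $N$. Hence
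$$Z(t)=H(t)\exp\big(-2(x^2+\varepsilon)t-2(y^2+\varepsilon)\Lambda(t)\big)$$
is a nonnegative supermartingale from time $\tau_g$ on. In particular $Z(\tau_{g'})\le LZ(\tau_g)$ w.h.p.

W.h.p., each of the $N+1$ clocks rings fewer than $L^2$ times before $cL$. If in addition $C_N\le cL$, no queue ever reaches $L^2$, and so $H(\tau_g)\le KL^2N^{2g}$. Since $H(\tau_{g'})\ge N^{2g'}/K$, the result follows by taking logarithms. $\square$

### 3.2 The slowest queue

**Proposition 2.** *Fix $0<g<1$ and $l,r>0$ with $\sqrt r<\sqrt l+\sqrt g$. Then*
$$\mathbb P\big(\Lambda(\infty)-\Lambda(\tau_g)\ge lL,\ \ C_N\le\tau_g+rL\big)\to0 .$$

*Proof.* Choose $\eta\in(0,1/2)$ such that $l'=(1-2\eta)l$ satisfies $\sqrt r<\sqrt{l'}+\sqrt g$. By increasing $r$ if necessary, we may assume that $r\ge l'$.

Let $M=\lceil N^g\rceil$. After $\tau_g$, we generate the routing as follows. Each waking peer is marked with probability $M/n$. A marked peer joins the server given by the next unused term of an independent i.i.d. uniform sequence in $\{1,\dots,M\}$. An unmarked peer chooses uniformly among the other servers. This construction does not change the law of the process.

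Let $B(t)$ count the marked peers. The process
$$\exp\big(-\eta B(t)+(1-e^{-\eta})M(\Lambda(t)-\Lambda(\tau_g))\big),\qquad t\ge\tau_g,$$
is a supermartingale. Therefore
$$\mathbb P\big(\Lambda(\infty)-\Lambda(\tau_g)\ge lL,\ B(\infty)\le(1-\eta)MlL\big)\le e^{-\eta^2MlL/2}.$$
Let $P$ be an independent Poisson variable with mean $Ml'L$, so that $P\le(1-\eta)MlL$ w.h.p. For $i\le M$, let $X_i$ be the number of occurrences of $i$ among the first $P$ terms of the sequence. Let $Y_i$ be the number of rings of $\mathcal N_i$ in $(\tau_g,\tau_g+rL]$. These $2M$ variables are independent and Poisson, with means $l'L$ and $rL$ respectively.

Outside an event of vanishing probability, the event in the statement implies $B(\infty)\ge P$, and hence $X_i\le Y_i$ for all $i\le M$. With $k=\lfloor\sqrt{l'r}\,L\rfloor$, Stirling's formula gives
$$\mathbb P(X_1>Y_1)\ge\mathbb P(X_1=k+1)\,\mathbb P(Y_1=k)=N^{-(\sqrt r-\sqrt{l'})^2-o(1)}.$$
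Thus $M\,\mathbb P(X_1>Y_1)\to\infty$, and $\mathbb P(X_i\le Y_i\text{ for all }i\le M)\to0$. $\square$

## 4. Deterministic Problem

### 4.1 Description

In the following definition, $R(g)$ and $\ell(g)$ stand for the time and the load that remain, in units of $L$, when there are $N^g$ servers.

**Definition 2.** A pair of non-increasing functions $\ell,R:\mathbb Q\cap(0,1)\to[0,c]$ is *$c$-feasible* if

- **(F1)** for each $x\in[0,1]$, the function $g+x^2R(g)+y^2\ell(g)$ is non-increasing in $g$;
- **(F2)** $\sqrt{R(g)}\ge\sqrt g+\sqrt{\ell(g)}$ for each $g$.

**Proposition 3.** *Let $c_N\to c$, and let $\mathcal E_N\subset\{C_N\le c_NL\}$ be events with $\limsup\mathbb P(\mathcal E_N)>0$. Then there are a subsequence and outcomes $\omega_N\in\mathcal E_N$ along which*
$$c-\tau_g/L\to R(g),\qquad\big(\Lambda(\infty)-\Lambda(\tau_g)\big)/L\to\ell(g)$$
*for all rational $g\in(0,1)$, where $(\ell,R)$ is $c$-feasible.*

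*Proof.* Propositions 1 and 2 with rational parameters give countably many sequences of events whose probabilities vanish. Along a subsequence, we can therefore choose $\omega_N\in\mathcal E_N$ that eventually avoids each of these sequences. Proposition 2 with $l=r>c$ shows that the rescaled remaining loads are bounded at these outcomes. A diagonal extraction then gives nonnegative, non-increasing limits with $R\le c$.

Proposition 1 gives (F1) for rational $x\in(0,1)$, and continuity extends it to $[0,1]$. Taking $x=0$ shows that $\ell(g)\ge1-g>0$. If (F2) failed at some $g$, there would be rationals $0<l<\ell(g)$ and $r>R(g)$ with $\sqrt r<\sqrt l+\sqrt g$. Then $\omega_N$ would eventually belong to the event of Proposition 2, a contradiction. Finally, (F2) implies $\ell\le c$. $\square$

### 4.2 Solution

We first describe the extremal curve. For $0\le x\le1$, let
$$\varphi(x)=\frac1{\sigma}\exp\left(\int_0^x\frac{dz}{1-z+z^2}\right).$$
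Differentiation gives
$$\varphi'=\frac{2y}\sigma\varphi,\qquad(y^2\varphi)'=-x\varphi',\qquad(x^2\varphi)'=\frac xy\varphi',\qquad\big(\log(\sigma^2\varphi)\big)'=\frac{2x}\sigma.\tag{1}$$
In particular, $\varphi$ increases from $1$ to $c_*$. For $0\le v\le c_*-1$, set
$$\gamma_*(v)=\varphi^{-1}(c_*-v),\qquad G_*(v)=(1-\gamma_*(v))^2(c_*-v),\qquad I_*(v)=\gamma_*(v)^2(c_*-v).$$
Then $\gamma_*$ decreases from 1 to 0, and $G_*$ increases from 0 to 1. By (1), on the open interval,
$$G_*'=\gamma_*,\qquad I_*'=-\frac{\gamma_*}{1-\gamma_*},\qquad v+\big(\sqrt{G_*}+\sqrt{I_*}\big)^2=c_*.\tag{2}$$
Thus $G_*$ solves $G'=1-\sqrt{G/(c_*-v)}$ with $G(0)=0$.

**Proposition 4.** *If $(\ell,R)$ is $c$-feasible, then $c\ge c_*$. If $c=c_*$, then $R(g)=c_*-G_*^{-1}(g)$ for all rational $g\in(0,1)$.*

*Proof.* We first complete the pair into a continuous curve. The closure of $\{(g,\ell(g),R(g))\}$ is ordered by the parameter $p=g-\ell-R$. On this closure, each coordinate is a monotone 1-Lipschitz function of $p$, and (F1) and (F2) hold. The two ends of a gap in the range of $p$ have the same value of $g$, since the rationals are dense.

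Fill each gap by lowering first $\ell$ and then $R$. After the last point, where $g=1$, append a segment that lowers $\ell$ to 0. These operations preserve (F2) and the monotonicity of $g+x^2R+y^2\ell$. The result is a Lipschitz curve, parametrized by $p$, which starts at $g=0$ and ends at $(g,\ell)=(1,0)$.

By (F1) with $x=0$, we have $g+\ell\ge1$ on the curve. The square root of a nonnegative monotone Lipschitz function is absolutely continuous. Hence
$$\xi=\frac{\sqrt\ell}{\sqrt g+\sqrt\ell}$$
is absolutely continuous in $p$. It is non-increasing and goes from 1 to 0. Define
$$V(x,p)=\frac{g+x^2R+y^2\ell}{\sigma^2\varphi(x)} .$$
By (1),
$$\partial_xV=\frac{2\,(xyR-y\ell-xg)}{\sigma^3\varphi}.$$
At $x=\xi$, the numerator equals $2xy\,[R-(\sqrt g+\sqrt\ell)^2]$, which is nonnegative by (F2). Also, $\partial_pV\le0$ by (F1), wherever the curve is differentiable. It follows that, almost everywhere,
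$$\frac d{dp}V(\xi(p),p)=\partial_pV+\xi'\,\partial_xV\le0.\tag{3}$$
At the start of the curve, $V(\xi,p)=R/c_*\le c/c_*$. At the end, $V(\xi,p)=1$. This proves that $c\ge c_*$.

Suppose now that $c=c_*$. Then $V(\xi,p)\equiv1$, and both terms in (3) vanish almost everywhere. Assume that (F2) is strict at a point where $0<\xi<1$. Then $\xi$ is constant near that point. Monotonicity forces $g$ and $\ell$ to be constant there, and $V=1$ forces $R$ to be constant too. This contradicts $p=g-\ell-R$.

So (F2) is an equality whenever $0<\xi<1$, that is, $g=(1-\xi)^2R$ and $\ell=\xi^2R$. Since $x^2+y^2+x^2y^2=\sigma^2$, the identity $V=1$ becomes $R=\varphi(\xi)$. Hence $g=G_*(c_*-R)$. This applies to every point with $0<g<1$. $\square$

**Theorem 1.** *Under the Random policy, the following holds for every sequence of wake-up rules.*

1. *For $c<c_*$, we have $\mathbb P(C_N\le c\log N)\to0$.*
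2. *If $C_N/\log N\to c_*$ in probability, then for $0<v<c_*-1$,*
$$\frac{\log n(v\log N)}{\log N}\to G_*(v)\quad\text{in probability.}$$

*Proof.* The first part follows from Propositions 3 and 4 with $\mathcal E_N=\{C_N\le cL\}$.

For the second part, choose $c_N\to c_*$ such that $C_N\le c_NL$ w.h.p. For rational $g$ and $\varepsilon>0$, the same propositions show that the event $\{C_N\le c_NL,\ |\tau_g/L-G_*^{-1}(g)|>\varepsilon\}$ has vanishing probability. The conclusion follows because $n$ is monotone. $\square$

## 5. Independent Wake-up Times

### 5.1 Description

**Definition 3.** A *profile* is a continuous function $\gamma:[0,b]\to(0,1)$ with $\int_0^b\gamma=1$. We set
$$G(v)=\int_0^v\gamma,\qquad I(v)=\int_v^b\frac\gamma{1-\gamma}.$$
In the independent rule *with profile $\gamma$*, the system starts at time $-\sqrt L$, and each peer is awake by time $t$ with probability $m(t)/N$, where
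$$m(t)=\begin{cases}L^{-1/4}(t+\sqrt L),&-\sqrt L\le t\le0,\\[2pt] \min\{N,\ L^{1/4}N^{G(t/L)}\},&0\le t\le bL,\end{cases}$$
and $m(t)=N$ for $t\ge bL$.

The negative times form a short warm-up. The shift of the time origin is $o(L)$ and affects none of the limits.

Write $\gamma_t=\gamma(t/L)$, and define $t_*$ by $m(t_*)=N/\sqrt L$. As long as $m<N$, wake-ups have intensity $a=(N-A)m'/(N-m)$, and afterwards $a=0$. Each existing server receives peers with intensity $\lambda=a/n$. Uniformly in $t$,
$$a(t)\le2L^{-1/4}\quad(t<0),\qquad a(t)\le(1+o(1))\gamma_tm(t)\quad(0\le t\le t_*).\tag{4}$$

### 5.2 Asymptotic Analysis

The rule does not observe $n$, so we must show that the number of servers keeps up with $m$. The first step is that a bound on the load forces a definite proportion of the awake peers to be servers.

**Lemma 2.** *Fix $\beta>0$ and deterministic times $-\sqrt L\le u<T$. There is a random variable $M$ with $\mathbb EM^2\le8m(T)$ such that, on the event $\{\lambda\le\beta\text{ on }[u,T)\}$,*
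$$n(T)\ge\frac{A(T)}{1+\beta}-A(u)-M .$$

*Proof.* Let $\theta=\beta/(1+\beta)$ and $z_j=s_{j+1}-\theta s_j$ for $j\ge0$, with $z_{-1}=0$. The drift of $s$ is $(\mathsf D+\lambda\mathsf W)s$. When $\lambda=\beta$, direct substitution shows that the drift of $z_j$ is
$$\beta z_{j-1}+z_{j+1}-(1+\beta)z_j\qquad\text{for all }j\ge0.$$
Consider a random walk that steps up at rate $\beta$ and down at rate 1. Let $\psi_j(r)$ be the probability that, started at $j$, it avoids $-1$ up to time $r$. Then $\psi_{-1}=0$ and
$$\psi_j'=\beta\psi_{j+1}+\psi_{j-1}-(1+\beta)\psi_j.$$
Moreover $\psi_j\ge\theta\psi_{j+1}$ for $j\ge0$, because the first step is upward with probability $\theta$ and $\psi_{j+1}$ is non-increasing.

Set $X(t)=\sum_{j\ge0}\psi_j(T-t)z_j(t)$. By summation by parts, its drift vanishes when $\lambda=\beta$. An arrival at a server with $j$ peers changes $X$ by $\psi_j-\theta\psi_{j+1}$. In general, the drift of $X$ is therefore
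$$(\lambda-\beta)\sum_{i\le n}\big(\psi_{Q_i}-\theta\psi_{Q_i+1}\big)(T-t),$$
which is nonpositive when $\lambda\le\beta$.

Let $M$ be the increment of the martingale part of $X$ over $[u,T]$. There are at most $2A(T)$ jumps, each of size at most 2, so $\mathbb EM^2\le8m(T)$. On the stated event, $X(T)\le X(u)+M$. Finally,
$$X(u)\le\sum_{j\ge1}s_j(u)\le A(u),\qquad X(T)=\sum_jz_j(T)=\frac{1+A(T)}{1+\beta}-n(T).\qquad\square$$

**Proposition 5.** *Fix a profile and $0<\varepsilon<1$. W.h.p.,*
$$n(t)\ge(1-\varepsilon)(1-\gamma_t)\,m(t)\qquad\text{for all }t\in[0,t_*],\tag{5}$$
$$\int_t^\infty\lambda\le\big(I(t^+/L)+\varepsilon\big)L\qquad\text{for all }t\le bL.\tag{6}$$

*Proof.* Choose $\delta>0$ with $\delta\le\gamma\le1-\delta$. Let $p_t=(1-\varepsilon)(1-\gamma_t)$ and $q_t=p_t/(p_t+\gamma_t)$. Then $q_t\ge p_t+7\eta$, where $\eta=\varepsilon(1-\varepsilon)\delta^2/7$. Put $h=\log(1+\eta)$ and $D=\delta^{-1}\log(1/\eta)$.

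For each multiple $T$ of $h$ in $[0,t_*]$, we apply Lemma 2 with $1/(1+\beta)=q_T-\eta$. We take $u=T-D$ if $T\ge D$, and $u=-\sqrt L$ otherwise. In both cases $m(u)\le\eta m(T)$. By Chebyshev's inequality, the bounds
$$A(T)\ge(1-\eta)m(T),\qquad A(u)\le2\eta m(T),\qquad M\le\eta m(T)$$
fail with probability at most $K/m(T)$. Since $m(T)\ge L^{1/4}e^{\delta T}$, w.h.p. they hold for all these $T$ simultaneously.

On this event we prove (5) by induction. Suppose that it holds on $[0,T)$, which is vacuous for $T=0$. By (4) and the uniform continuity of $\gamma$, we have $\lambda\le\gamma_T/p_T+o(1)$ on $[u,T)$, uniformly in $T$. Since $\beta\ge1/q_T-1+\eta=\gamma_T/p_T+\eta$, Lemma 2 gives, for large $N$,
$$n(T)\ge(q_T-5\eta)m(T)\ge(p_T+2\eta)m(T).$$
For $T\le t\le\min(T+h,t_*)$, it follows that
$$p_tm(t)\le(p_T+o(1))(1+\eta)m(T)\le n(T)\le n(t).$$
This completes the induction.

By (4) and (5), with $\varepsilon$ arbitrarily small, $\lambda(t)\le\gamma_t/(1-\gamma_t)+o(1)$ in probability, uniformly on $[0,t_*]$. The warm-up contributes at most $2L^{1/4}$ to $\int\lambda$. After $t_*$, (5) gives $n\ge N/(K\sqrt L)$. Since $\mathbb E\int a=N$, Markov's inequality yields $\int_{t_*}^\infty\lambda\le L^{3/4}$ w.h.p. This proves (6). $\square$

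**Theorem 2.** *Under the Random policy and the independent rule with profile $\gamma$,*
$$\frac{C_N}{\log N}\longrightarrow c(\gamma):=\max_{0\le v\le b}\Big\{v+\big(\sqrt{G(v)}+\sqrt{I(v)}\big)^2\Big\}\quad\text{in probability.}$$

*Proof. Upper bound.* Let $c>c(\gamma)$, so that $c>b+1$. Choose $\varepsilon\in(0,1)$ such that
$$\sqrt{c-v}\ge\sqrt{G(v)+\varepsilon}+\sqrt{I(v)+\varepsilon}\qquad\text{on }[0,b].$$
Suppose that server $i$ is busy at time $cL$. Its current busy period began in $[k,k+1)$ for some integer $k\in[-\sqrt L-1,bL]$. Then $i\le1+A(k+1)$. Moreover, the number $X_{ik}$ of its arrivals in $[k,cL]$ exceeds the number $Y_{ik}$ of rings of $\mathcal N_i$ in $[k+1,cL]$.

Fix $i$ and $k$, and put $v=k^+/L$. Arrivals at server $i$ have intensity at most $\lambda$. For $z\ge1$, the exponential supermartingale of the two counting processes gives
$$\mathbb E\left[z^{X_{ik}-Y_{ik}}\exp\left(-(z-1)\int_k^{cL}\lambda+(1-z^{-1})(cL-k-1)\right)\right]\le1 .$$
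Taking $z=\sqrt{(c-v)/(I(v)+\varepsilon)}$, we obtain
$$\mathbb P\big(X_{ik}>Y_{ik}\text{ and (6) holds}\big)\le e\,N^{-(\sqrt{c-v}-\sqrt{I(v)+\varepsilon})^2}\le e\,N^{-G(v)-\varepsilon}.$$
By Markov's inequality, w.h.p. $1+A(k+1)\le L^2N^{G(v)}$ for all the $O(L)$ values of $k$. A union bound over $i$ and $k$ gives $\mathbb P(C_N>cL)\le KL^3N^{-\varepsilon}+o(1)$.

*Lower bound.* By (5) and the bound $n\le1+A$, we have $\tau_g/L\to G^{-1}(g)$ in probability. Suppose that $\limsup\mathbb P(C_N\le cL)>0$. Apply Proposition 3, requiring in $\mathcal E_N$ that $|\tau_g/L-G^{-1}(g)|\le1/j_N$ for the first $j_N$ rationals in $(0,1)$, where $j_N\to\infty$ slowly. We obtain a $c$-feasible pair with $R(g)=c-G^{-1}(g)$.

Let $v<v'$ be such that $G(v)$ and $G(v')$ are rationals in $(0,1)$. Then (F1) with $x=\gamma(v)$ gives
$$\ell(G(v))-\ell(G(v'))\ge\frac{G(v')-G(v)-x^2(v'-v)}{y^2}=\left(\frac{\gamma(v)}{1-\gamma(v)}+o(1)\right)(v'-v),$$
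uniformly as $v'-v\to0$. Summing over fine partitions shows that $\ell(G(v))\ge I(v)$. By (F2) and continuity, $c\ge c(\gamma)$. $\square$

**Corollary 1 (Optimal pacing).** *Under the Random policy, there are independent rules for which $C_N/\log N\to c_*$ in probability.*

*Proof.* For small $\delta>0$, let $\kappa=1/\big(G_*(c_*-1-\delta)-G_*(\delta)\big)$. The function $\gamma(v)=\gamma_*(\delta+v/\kappa)$ on $[0,\kappa(c_*-1-2\delta)]$ is a profile. By (2),
$$G(v)\le\kappa G_*(\delta+v/\kappa),\qquad I(v)\le\kappa I_*(\delta+v/\kappa),$$
and hence $c(\gamma)\le\kappa c_*$. Since $\kappa\to1$ as $\delta\to0$, it suffices to let $\delta=\delta_N$ tend to 0 slowly enough. Theorem 1 gives the matching lower bound. $\square$

**Corollary 2 (Constant growth rate).** *A constant profile satisfies $c(\gamma)\ge4$, with equality if and only if $\gamma=1/2$.*

*Proof.* For a constant profile, $v=G/\gamma$ and $I=(1-G)/(1-\gamma)$. Taking $G=2/3$ gives
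$$c(\gamma)\ge\frac2{3\gamma}+\frac13\left(\sqrt2+(1-\gamma)^{-1/2}\right)^2 .$$
The right side is strictly convex, with value 4 and zero derivative at $\gamma=1/2$. For $\gamma=1/2$, the quantity maximized in Theorem 2 equals $4-\big(\sqrt G-\sqrt{2(1-G)}\big)^2\le4$. $\square$

## 6. Other Routing Policies

The estimates of Section 5 extend to the other policies by a majorization coupling, of the kind used by Azar *et al.* [1].

Write $\mu\prec\nu$ if the two vectors have the same sum and, for each $k$, the $k$ largest entries of $\mu$ have sum at most that of the $k$ largest entries of $\nu$. We use a lemma of Fulkerson and Ryser [8, Section 5.D]: if $\mu\prec\nu$ are non-increasing integer vectors and $i\le j$, then $\mu-e_i\prec\nu-e_j$, where the $e_i$ are the unit vectors. Changing signs gives $\mu+e_j\prec\nu+e_i$ as well.

**Lemma 3.** *Under an independent rule, a $d$-Choice or Min system can be coupled with a Random system, with the same wake-up times, so that the former always has at least as many servers.*

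*Proof.* List the numbers $1+Q_i$ in non-increasing order, and pad the list with zeros to length $N+2$. Call this vector $\nu$ for Random and $\mu$ for the other policy. We maintain $\mu\prec\nu$, which implies $n_\mu\ge n_\nu$ for the numbers of servers.

At a wake-up, draw $U_1,\dots,U_d$ independent and uniform on $(0,1)$. Add one unit to $\nu$ at rank $\lceil n_\nu U_1\rceil$. Add one unit to $\mu$ at rank $\lceil n_\mu\max_kU_k\rceil$, or at rank $n_\mu$ for Min. The rank used in $\mu$ is at least the rank used in $\nu$, so the order is preserved.

For downloads, attach a common clock to each rank $i$. When it rings, each vector with a positive $i$-th entry moves one unit from that entry to its last entry, which is zero. For an idle server this changes nothing after sorting. If both vectors move, the order is preserved by the two forms of the cited lemma. If only one moves, it is $\mu$, and its new value is majorized by its old one. $\square$

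**Theorem 3.** *Consider the Min policy, or the $d$-Choice policy with fixed $d\ge2$.*

1. *For every sequence of wake-up rules and every $c<2$, we have $\mathbb P(C_N\le c\log N)\to0$.*
2. *Under the independent rule with profile $\gamma:[0,b]\to(0,1)$, we have $C_N/\log N\to b+1$ in probability.*
3. *There are independent rules for which $C_N/\log N\to2$ in probability.*

*Proof.* Under any policy, $\mathbb En(t)\le e^t$. So w.h.p. at least $N/2$ peers lack the file at time $L-\log L$. Given the history, the amounts of service that they still require are independent exponential variables with mean 1. The largest of these exceeds $L-\log L$ w.h.p. This proves part 1. The same argument at time $t_*=(b-o(1))L$, when w.h.p. at least $N/2$ peers are asleep, gives the lower bound in part 2.

For the upper bound, we show that all queues have length $o(L)$. We keep the notation $\lambda=a/n$. By Lemma 3, (5) and (6) still hold w.h.p. Chebyshev's inequality at integer times shows that w.h.p. $A\le6m$ on $[0,t_*]$. Together with $A\le N$ after $t_*$, these bounds give, w.h.p.,
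$$A\le K\sqrt L\,n\ \text{ at all times},\qquad\int\lambda\le KL.\tag{7}$$

Let $J=\lceil L^{3/4}\rceil$, and let $B_i$ be the total number of peers who find at least $J$ peers when they join server $i$. Then $Q_i\le J+B_i$ at all times. Under Min, a peer finds at most $A/n$ peers, so (7) implies $B_i=0$ for large $N$.

Under $d$-Choice, a peer is counted in $B_i$ only if one of its samples is $i$ and another has at least $J$ peers. The intensity of such arrivals is at most $d\lambda s_J/n\le d\lambda A/(Jn)$. On (7), its integral is at most $KL^{3/4}$. The exponential supermartingale with $z=L^{1/4}$ gives, for $q=L/\sqrt{\log L}$,
$$\mathbb P\big(B_i\ge q\text{ and (7) holds}\big)\le z^{-q}e^{KzL^{3/4}}=o(1/N).$$

Thus, w.h.p., every queue has length at most $J+q=o(L)$ at time $bL$, when all peers are awake. A given clock rings fewer than $J+q$ times in the next $(1+\varepsilon)L$ time units with probability $N^{-1-\varepsilon+o(1)}$. A union bound proves part 2.

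For part 3, take constant profiles with $\gamma\uparrow1$ slowly enough, so that $b=1/\gamma\to1$. $\square$

## 7. Conclusion

The table gives the infimum of the limit of $C_N/\log N$ over each class of wake-up rules.

| Wake-up rules | Random | $d$-Choice ($d\ge2$) or Min |
|---|---|---|
| Exponential, any rate $\rho_N$ | $\infty$ | $\infty$ |
| Constant profiles | $4$ | $2$ |
| All independent rules | $e^{2\pi/(3\sqrt3)}$ | $2$ |
| All rules, with full observation | $e^{2\pi/(3\sqrt3)}$ | $2$ |

To first order, observing every queue is of no use in deciding *when* a peer should wake up, whereas comparing two queues to decide *where* it should go saves about 40% of the time. The Random and Min policies, which behave similarly in most of the simulations of [12], are therefore clearly separated once the crowd is paced.

By (2), the optimal curve for Random attains the maximum in Theorem 2 at every $v$, so that busy periods begun at all stages are equally critical. The corresponding load per server, $\gamma_*/(1-\gamma_*)$, exceeds 1 until $G_*=\sqrt{c_*}/3\approx0.61$. The optimal profile thus overloads every server until there are about $N^{0.61}$ of them.

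The second-order term of the optimal completion time remains open. So do the optimal constants for general download times and for systems in which some peers leave after their download.

## References

[1] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, *Balanced allocations*, SIAM J. Comput. **29** (1999), 180–200.

[2] J. Clairambault, S. Gaubert and T. Lepoutre, *Comparison of Perron and Floquet eigenvalues in age structured cell division cycle models*, arXiv:0812.0803.

[3] S. Daum, F. Kuhn and Y. Maus, *Rumor spreading with bounded in-degree*, arXiv:1506.00828.

[4] A. M. Frieze and G. R. Grimmett, *The shortest-path problem for graphs with random arc-lengths*, Discrete Appl. Math. **10** (1985), 57–77.

[5] S. Janson, *One, two and three times $\log n/n$ for paths in a complete graph with random weights*, Combin. Probab. Comput. **8** (1999), 347–361.

[6] D. Liberzon, *Switching in Systems and Control*, Birkhäuser, 2003.

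[7] F. Liu, B. Li, L. Zhong, B. Li and D. Niu, *How P2P streaming systems scale over time under a flash crowd?*, Proc. IPTPS, 2009.

[8] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[9] M. Mitzenmacher, *The power of two choices in randomized load balancing*, IEEE Trans. Parallel Distrib. Syst. **12** (2001), 1094–1104.

[10] J. Mundinger, R. Weber and G. Weiss, *Optimal scheduling of peer-to-peer file dissemination*, J. Scheduling **11** (2008), 105–120; arXiv:cs/0606110.

[11] Ph. Robert and F. Simatos, *Occupancy schemes associated to Yule processes*, Adv. Appl. Probab. **41** (2009), 600–622; arXiv:0810.3079.

[12] F. Simatos, Ph. Robert and F. Guillemin, *A queueing system for modeling a file sharing principle*, Proc. ACM SIGMETRICS, 2008; arXiv:0803.1610.

[13] N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich, *Queueing system with selection of the shortest of two queues: an asymptotic approach*, Probl. Inf. Transm. **32** (1996), 15–27.

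[14] X. Yang and G. de Veciana, *Performance of peer-to-peer networks: service capacity and role of resource sharing policies*, Performance Evaluation **63** (2006), 175–194.
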